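# Safe Gradient Tree Backup and Retrace under Arbitrary Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

With a lookup table, Tree Backup and Retrace are *safe*: they evaluate the target policy whichever policy produces the data. Their gradient versions for linear function approximation have been analyzed only under one fixed, ergodic behavior policy. We ask whether they remain safe when the behavior changes arbitrarily, possibly in reaction to the learner. For Bellman-complete features they do, although the semi-gradient and fitted versions can diverge. The reason is that the trace coefficients are at most one, and no higher truncation level works for all discount factors. We show that the cumulative squared Bellman error is governed by the area swept by the primal and dual iterates. For the original saddle-point algorithm with its best constant step sizes, the worst-case error over $T$ steps is of order exactly $T^{2/3}$. Pulling the iterates back at dyadic time scales reduces it to $O(\sqrt T\log T)$ at the same amortized cost, which is optimal among dimension-free bounds up to the logarithm. These bounds need no stationarity, mixing, coverage or projections.

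## 1 Introduction

Off-policy data rarely come from a single policy. An agent that learns many predictions from one stream keeps changing its behavior, and may choose its actions by looking at those predictions. Tree Backup (Precup et al., 2000) and Retrace (Munos et al., 2016) were designed for this situation: their tabular operators contract towards the target values for every behavior policy.

Touati et al. (2018) showed that both methods can diverge with linear features, and derived the saddle-point algorithms GTB($\lambda$) and GRetrace($\lambda$). Their guarantee, however, gives up the property that motivated the two methods. It requires a fixed ergodic behavior policy whose mean update matrix is nonsingular. In this paper, we ask whether gradient Tree Backup and Retrace are still safe, and what arbitrary behavior costs them.

Without a stationary distribution there is no mean update to analyze. We therefore charge the learner, at each step, the squared Bellman error of its current estimate at the pair just visited. This error is an expectation over the next state and is never observed. If the features merely represent the target values, no algorithm can make it small. We assume instead that they are Bellman complete, the usual condition for fitted evaluation.

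Under this condition the original algorithms are safe, with total error $O(T^{2/3})$. No constant step sizes improve the exponent, because a behavior policy can make the primal and dual variables circle the solution while they lose almost no energy. The same picture suggests a repair that makes circling dissipate energy at every time scale, and the repair attains $O(\sqrt T\log T)$. If the behavior also keeps exploring, the last iterate of the original algorithms converges at rate $O(1/k)$, with no ergodicity and no assumption on the mean update.

## 2 Background and notation

Consider an MDP with discount factor $\gamma<1$, a target policy $\pi$ with Bellman operator $\mathcal T^\pi$, and estimates $Q_\theta=\theta^\top\phi$ with $\phi(s,a)\in\mathbb R^d$.

**Arbitrary behavior.** At step $k$, a pair $(s_k,a_k)$ is chosen by any rule, which may depend on the whole past and on the learner's parameters. Let $\mathcal F_k$ be the history including this choice. The MDP then draws a reward $r_k$ and a successor $s_k'$. A single trajectory has $s_{k+1}=s_k'$, but resets are allowed. Write
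$$\phi_k=\phi(s_k,a_k),\qquad \psi_k=\gamma\,\mathbb E_\pi\phi(s_k',\cdot)-\phi_k,\qquad \delta_k=r_k+\psi_k^\top\theta_k .$$
The Bellman error and the *regret* are
$$\Delta_k=(\mathcal T^\pi Q_{\theta_k}-Q_{\theta_k})(s_k,a_k)=\mathbb E[\delta_k\mid\mathcal F_k],\qquad R_T=\sum_{k<T}\mathbb E\,\Delta_k^2 .$$

**Gradient off-policy learning.** Starting from $e_{-1}=\omega_0=0$, the algorithm of Touati et al. (2018) computes
$$
\begin{aligned}
e_k&=c_ke_{k-1}+\phi_k,\qquad c_k=\gamma\lambda\kappa_k,\\
\omega_k^+&=\omega_k+\eta\big(\delta_ke_k-(\phi_k^\top\omega_k)\phi_k\big),\\
\theta_k^+&=\theta_k-\alpha\,(e_k^\top\omega_k)\,\psi_k,
\end{aligned}\tag{1}
$$
and sets $(\theta_{k+1},\omega_{k+1})=(\theta_k^+,\omega_k^+)$. We call it the *plain algorithm*. Tree Backup uses $\kappa_k=\pi(a_k|s_k)$. Retrace uses $\kappa_k=\min\{1,\pi(a_k|s_k)/\mu_k\}$, where $\mu_k$ is the probability with which $a_k$ was chosen. Our upper bounds use only that $\kappa_k\in[0,1]$ is $\mathcal F_k$-measurable.

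**Assumption 1.** $\|\phi\|\le1$ and $|r_k|\le1$.

**Assumption 2 (completeness).** $\mathcal T^\pi$ maps the span of the features into itself. Equivalently, there are a vector $\theta^\star$ and a matrix $C$ such that
$$\mathcal T^\pi Q_\theta-Q_\theta=\phi^\top C(\theta-\theta^\star)\quad\text{for all }\theta .$$

Lookup tables and linear MDPs satisfy Assumption 2. It concerns the target policy only, and it implies $Q^\pi=Q_{\theta^\star}$. We set $x_k=\theta_k-\theta^\star$ and
$$H=\frac1{1-\gamma\lambda},\qquad L=\max\{1,\|C\|\},\qquad D=\max\{1,\|\theta^\star\|,\|x_0\|\}.$$
Note that $\|e_k\|\le H$. The letter $K$ denotes universal constants.

## 3 Off-policy instability with complete features

We first check that completeness does not make the problem easy. In this section the behavior is a stationary policy $\mu$, and $A=\mathbb E[e_k\psi_k^\top]$ and $M=\mathbb E[\phi_k\phi_k^\top]$ are steady-state expectations. Assumption 2 gives
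$$A=\Gamma C,\qquad \Gamma=\mathbb E[e_k\phi_k^\top].$$
The examples have zero rewards, and their features can be rescaled to meet Assumption 1. Each rests on a strict inequality, so it survives when $\mu$ is perturbed to have full support.

**Counterexample 1 (semi-gradient updates).** There are two states. In both, an action that $\pi$ never takes has feature $(1,1)^\top$ and leads to state 2. The action of $\pi$ leads to state 1, and has feature $0$ in state 1 and $(0,4)^\top$ in state 2. Then $\mathcal T^\pi Q_\theta$ is a multiple of the first feature, so Assumption 2 holds. If $\mu$ always takes the first action, then $A=(1,1)^\top(-1,\,4\gamma-1)$. Its trace is positive for $\gamma>1/2$, so semi-gradient Tree Backup and Retrace are unstable for every $\lambda$.

**Counterexample 2 (fitted updates).** There is one state, and two actions with target probabilities $p,1-p$ and features $1-p,-p$. Here $\mathcal T^\pi Q_\theta=0$, so one-step fitted evaluation is exact after one iteration. If $\mu$ always takes the first action, both methods have $\kappa_k=p$. Regressing their $\lambda$-return on the feature gives
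$$\theta\leftarrow\theta+M^{-1}A\theta=-\frac{\gamma\lambda p}{1-\gamma\lambda p}\,\theta,$$
which diverges when $\gamma\lambda p>1/2$.

The gradient algorithms need only that $A$ and $M$ be nonsingular. For $A$, this turns out to be automatic.

**Proposition 1.** *We have $\Gamma+\Gamma^\top\succeq M$. Under Assumption 2, $A$ is therefore nonsingular whenever $M$ is.*

*Proof.* Expanding $(e_k-\phi_k)(e_k-\phi_k)^\top$ gives
$$e_k\phi_k^\top+\phi_ke_k^\top=\phi_k\phi_k^\top+e_ke_k^\top-c_k^2e_{k-1}e_{k-1}^\top .$$
Take expectations and use $c_k^2\le1$. If $M\succ0$, it follows that $\Gamma$ is nonsingular. If also $Cx=0$, then $Q_{\theta^\star+x}$ is a fixed point of $\mathcal T^\pi$, so $\phi^\top x\equiv0$ and $x=0$. ∎

Tabular safety comes from the inequality $\kappa\le\pi/\mu$, and the truncation at one was introduced to control variance. In Proposition 1 the truncation does the work, and its level cannot be raised.

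**Counterexample 3 (higher truncation).** Let $\kappa=\min\{\bar\kappa,\pi/\mu\}$ with any $\bar\kappa>1$, and let $\gamma\lambda>2/(1+\sqrt{\bar\kappa})$. Take one state and three actions with
$$\pi=(0,p,1-p),\qquad \mu=(1-q,q,0),\qquad \phi=\Big(1,\,-y,\,\frac{py}{1-p}\Big),\qquad q=p/\bar\kappa .$$
Again $\mathcal T^\pi Q_\theta=0$, so $C=-1$. Since the actions are independent, $\Gamma=\mathbb E\phi^2+\mathbb E[c\phi]\,\mathbb E\phi/(1-\mathbb Ec)$. With $g=\gamma\lambda p$, this reads
$$(1-g)\Gamma=qy^2-g(1-q)y+(1-g)(1-q).$$
The quadratic changes sign if $g^2>q(2-g)^2$, which holds for $p$ near one. At a root, $A=0$ although $M>0$. The projected Bellman error that the gradient algorithms minimize then vanishes for every $\theta$.

## 4 Safe gradient off-policy algorithms

We return to arbitrary behavior. The identity behind Proposition 1 holds along every sample path, and it relates the regret to
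$$S_T=\sum_{k<T}\big\langle Cx_k,\ \omega_k^+-\omega_k\big\rangle .$$
This is a discrete line integral $\int\langle Cx,d\omega\rangle$, that is, a signed area swept in the primal-dual space.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $(\theta_k,\omega_k)$ be any bounded $\mathcal F_k$-measurable points at which (1) is applied. With the convention $x_{-1}=0$,*
$$R_T\le\frac4\eta\,\mathbb ES_T+4\sum_{k<T}\mathbb E(\phi_k^\top\omega_k)^2+2L^2H^3\sum_{k<T}\mathbb E\|x_k-x_{k-1}\|^2 .$$

*Proof.* Put $g_k=e_k^\top Cx_k$ and $\iota_k=e_{k-1}^\top C(x_k-x_{k-1})$. Since $\Delta_k=\phi_k^\top Cx_k$, conditioning on $\mathcal F_k$ gives
$$\eta^{-1}\mathbb ES_T=\sum_k\mathbb E\big[\Delta_kg_k-\Delta_k\,\phi_k^\top\omega_k\big].\tag{2}$$
The trace recursion gives $g_k-\Delta_k=c_k(g_{k-1}+\iota_k)$. For $0\le c\le\gamma\lambda$,
$$c^2(g+\iota)^2\le g^2+\frac{c^2}{1-c^2}\,\iota^2\le g^2+H\iota^2 .$$
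Hence
$$2\Delta_kg_k=\Delta_k^2+g_k^2-(g_k-\Delta_k)^2\ \ge\ \Delta_k^2+g_k^2-g_{k-1}^2-H\iota_k^2 .\tag{3}$$
Sum (3), noting that $g_{-1}=0$ and $|\iota_k|\le HL\|x_k-x_{k-1}\|$. Insert the result in (2) and use $\Delta_k\phi_k^\top\omega_k\le\Delta_k^2/4+(\phi_k^\top\omega_k)^2$. ∎

The last two sums are controlled by the energy $\|x\|^2+(\alpha/\eta)\|\omega\|^2$, from which the bilinear terms of (1) cancel to first order on every sample. The area is not controlled in this way, since a path of constant energy can wind many times.

**Dyadic pull-backs.** If two points have about the same energy, a point between them has less, by an amount proportional to their squared distance. The area of a path is in turn bounded by the sum of its squared displacements over all dyadic time intervals. We therefore end each dyadic interval with a small move towards the point where it began.

> **Algorithm 1: Gradient off-policy learning with dyadic pull-backs**
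>
> **Given:** horizon $T=2^n$ with $n\ge2$, step sizes $\alpha,\eta$, and $\tau=1/n$.
>
> Set $(\theta,\omega)$ and the anchors $Y_1,\dots,Y_n$ to $(\theta_0,0)$.
>
> **For** $k=0,\dots,T-1$:
> 1. Observe a transition and update $e,\omega,\theta$ by (1).
> 2. Let $2^\ell$ be the largest power of two dividing $k+1$.
> 3. For $j=1,\dots,\ell$ in this order, set $(\theta,\omega)\leftarrow(1-\tau)(\theta,\omega)+\tau Y_j$.
> 4. Set $Y_1,\dots,Y_\ell$ to $(\theta,\omega)$.

There are $T-1$ pull-backs in all, so the amortized time per step is still $O(d)$. The memory is $O(d\log T)$. An unknown horizon can be handled by restarting with doubled horizons.

## 5 Convergence Rate Analysis

We first determine the worst-case regret of the plain algorithm.

**Proposition 3.**

*(a) Under Assumptions 1 and 2, the plain algorithm with $\alpha=T^{-2/3}/(9H)$ and $\eta=T^{-1/3}/(9H)$ satisfies, for every behavior,*
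$$R_T\le KD^2\big(LH^2\,T^{2/3}+L^2H^3\big).$$

*(b) There is an instance satisfying both assumptions, with $d=6$, $\gamma=1/2$ and $L=D=1$, that has the following property. For all $\lambda$, $T\ge12$, $\alpha>0$ and $\eta\in(0,1]$, some behavior along a single trajectory forces both GTB($\lambda$) and GRetrace($\lambda$) to incur*
$$R_T\ge\tfrac1{20}\lfloor T/4\rfloor^{2/3}.$$

*Sketch of Proof (details in Appendix B).* For (a), we bound the area by the size of the dual variable times the length of the primal path. For (b), the behavior first uses reward noise to inflate $\omega$ without moving $\theta$. It then alternates two actions, one that turns $\theta$ and one that makes $\omega$ follow. Each turn costs Bellman error but dissipates little energy. ∎

Our main result is that pull-backs remove this loss. It also allows completeness to hold only approximately.

**Proposition 4.** *Let Assumption 1 hold. Suppose that for some $\theta^\star$, $C$ and $\epsilon\ge0$,*
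$$\big|\mathcal T^\pi Q_\theta-Q_\theta-\phi^\top C(\theta-\theta^\star)\big|\le\epsilon\,(D+\|\theta-\theta^\star\|)$$
*at all pairs and for all $\theta$. Run Algorithm 1 with $1/\alpha=1/\eta=9H\sqrt T+H^2(1+\epsilon^2T)$. Then, for every behavior,*
$$R_T\le KD^2\Big\{L\big(H\sqrt T+H^2+H^2\epsilon^2T\big)\log T+L^2H^3\Big\}.$$
*In particular, $R_T=O(\sqrt T\log T)$ under Assumption 2.*

*Sketch of Proof (details in Appendix C).* Energy and area obey the same recursion on the tree of dyadic intervals. The energy recursion bounds the total squared displacement by $O(\log T)$. The area recursion then gives $\mathbb ES_T=O(\log T)$, and Proposition 2 applies. ∎

The exponent cannot be improved without a dependence on $d$, and completeness cannot be weakened to realizability.

**Proposition 5.** *Fix $T$ and any algorithm that chooses $\theta_k$ from the observed history, starting at $\theta_0=0$.*

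*(a) On some instance satisfying Assumptions 1 and 2, with $d=\lceil\sqrt T\rceil$ and $L=D=1$, it has $R_T\ge\sqrt T/72$.*

*(b) On some instance satisfying Assumption 1, with $d=1$, $Q^\pi=Q_{\theta^\star}$ and $|\theta^\star|=2$, it has $R_T\ge T/4$.*

(The proof is in Appendix D.)

So far the data need not cover anything. When they do, small regret yields accurate values.

**Assumption 3 (coverage).** For some integer $m$, some matrix $\Sigma\succeq0$ and all $k$,
$$\mathbb E\Big[\frac1m\sum_{i=k+1}^{k+m}\phi_i\phi_i^\top\Bigm|\mathcal F_k\Big]\succeq\Sigma .$$

The visit frequencies need not converge under this assumption.

**Proposition 6.** *Let Assumptions 1–3 hold.*

*(a) If $\Sigma\succ0$, then for every large enough constant $a$, the plain algorithm with $\alpha_k=\eta_k=\min\{1/2,\ a\,2^{-\lfloor\log_2(k+1)\rfloor}\}$ satisfies $\mathbb E\|\theta_k-\theta^\star\|^2=O(1/k)$, uniformly over such behaviors.*

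*(b) Let $\bar\phi$ be the mean feature under the normalized discounted occupancy of $\pi$, started from a distribution $\nu$ over pairs. Suppose $\bar\phi\bar\phi^\top\preceq\chi\Sigma$ and $T>m$. For the run of Proposition 4, the average $\bar\theta$ of the first $T-m$ iterates satisfies*
$$\mathbb E\big(\mathbb E_\nu[Q_{\bar\theta}-Q^\pi]\big)^2\le\frac{\chi\,(2R_T+Km^2L^2D^2)}{(1-\gamma)^2(T-m)} .$$

(The proof is in Appendix E.)

## 6 Related Work and Discussion

| Work | Data | Features | Guarantee |
|---|---|---|---|
| Munos et al. (2016) | any behavior policy | lookup table | contraction |
| Liu et al. (2015); Wang et al. (2017) | i.i.d.; mixing | linear | projected Bellman error $O(1/\sqrt T)$, with projection and averaging |
| Touati et al. (2018) | fixed ergodic policy, conditionally unbiased updates | linear, $A$ nonsingular | last iterate $O(1/k)$ |
| Liu et al. (2025); Mahadevan et al. (2026) | trajectory of a fixed policy | linear | almost sure convergence with traces |
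| Proposition 3 | arbitrary | complete | worst-case $R_T=\Theta(T^{2/3})$ |
| Proposition 4 | arbitrary | complete | $R_T=O(\sqrt T\log T)$ |
| Proposition 6(a) | arbitrary, covering | complete | last iterate $O(1/k)$ |

**Gradient TD methods.** To our knowledge, the existing analyses assume one sampling distribution or one behavior policy. This includes those of Yu (2017), Dalal et al. (2020) and Na and Lee (2026). They do not need completeness, but the solution they describe then depends on the behavior. We assume more about the features and nothing about how the pairs are chosen. Counterexample 1 is in the spirit of the comparison of TD and fitted iteration by Wu et al. (2025).

**Learning from arbitrary sequences.** Schapire and Warmuth (1996) and Sun and Bagnell (2015) give worst-case bounds that concern the returns and TD errors of the observed sequence. With random transitions, minimizing squared TD errors does not minimize the Bellman error. Under completeness, least-squares evaluation can pool several behavior policies (Duan et al., 2020), and online two-stage least squares treats a related regression problem (Della Vecchia and Basu, 2023). Both maintain $d\times d$ matrices, and can be more accurate when $d$ is small.

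**Borrowed ideas.** Combining an energy with a primal-dual cross term is classical in adaptive control; see Morgan and Narendra (1977) for systems with this skew structure. A single pull-back is the averaging step of Mann (1953), known in machine learning as Lookahead (Zhang et al., 2019). Chavdarova et al. (2021) used it, also in nested form, to damp rotations in games. Subdividing a line integral in order to bound it goes back to Young (1936). Proposition 5(a) is a standard regression bound, and 5(b) adapts the argument that the Bellman error is not learnable (Sutton and Barto, 2018, §11.6). Our contributions are the reduction from regret to area through the truncated trace, the exact exponent of the plain algorithm, and the proof that pull-backs at all dyadic scales control the area.

**Limitations.** The constants $L$ and $D$ may grow with $d$ for particular features, such as lookup tables. Proposition 3(b) covers constant step sizes tuned to the horizon, not all schedules. Our bounds show that traces are safe, but not that they help. We report no experiments.

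## 7 Conclusion

With complete features, gradient Tree Backup and Retrace keep the freedom of behavior for which their tabular versions were designed, and they owe it to trace coefficients of at most one. Under a changing behavior, their cumulative Bellman error can reach order $T^{2/3}$, but no more. Dyadic pull-backs bring it within a logarithm of the optimal $\sqrt T$. Whether that logarithm is necessary remains open.

## A Energy estimates

Put $h=\sqrt{\alpha\eta}$, $w=\sqrt{\alpha/\eta}\,\omega$ and $z=(x,w)$, with $z_{-1}=0$. For a random sequence, write $\|y_k\|_T^2=\sum_{k<T}\mathbb E\|y_k\|^2$. To be able to restart the estimates in the middle of a run, we allow any bounded $\mathcal F_0$-measurable $z_0$ and $e_{-1}$ with $\|e_{-1}\|\le H$. The proof of Proposition 2 covers this case. In these variables,
$$x_k^+=x_k-h(e_k^\top w_k)\psi_k,\qquad w_k^+=w_k+h\delta_ke_k-\eta(\phi_k^\top w_k)\phi_k,$$
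and $S_T/\eta=\mathcal S/h$, where $\mathcal S=\sum_{k<T}\langle Cx_k,w_k^+-w_k\rangle$.

For any vectors $y_k$ with $y_{-1}=0$,
$$e_k^\top y_k=\phi_k^\top y_k+c_ke_{k-1}^\top y_{k-1}+c_ke_{k-1}^\top(y_k-y_{k-1}).$$
The triangle inequality therefore gives
$$\|e_k^\top y_k\|_T\le H\|\phi_k^\top y_k\|_T+H^2\|y_k-y_{k-1}\|_T .\tag{4}$$

**Dyadic intervals.** In Algorithm 1, each dyadic interval $I$, of length $2^{j(I)}$, has an entry point $z_I^{\rm in}$ and an exit point $z_I^{\rm out}$. For $I=\{k\}$ these are $z_k$ and $z_k^+$. If $I$ has halves $I',I''$, then
$$z^{\rm in}_{I'}=z_I^{\rm in},\qquad z^{\rm in}_{I''}=z^{\rm out}_{I'},\qquad z_I^{\rm out}=z_I^{\rm in}+(1-\tau)d_I,\quad\text{where } d_I=z^{\rm out}_{I''}-z_I^{\rm in}.$$
Suppose that numbers attached to the intervals satisfy $F_I=(1-\tau)(F_{I'}+F_{I''}-X_I)$. Unrolling from the root $I_0$ gives
$$\sum_{k<T}F_{\{k\}}=(1-\tau)^{-n}F_{I_0}+\sum_{j(I)\ge1}(1-\tau)^{1-j(I)}X_I .\tag{5}$$
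Since $\tau=1/n$ and $n\ge2$, all coefficients on the right lie in $[1,4]$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $\eta\le1/2$ and $hH\sqrt T\le1/9$. Put $U=\mathbb E\|z_0\|^2+h^2H^2TD^2$. For both the plain algorithm and Algorithm 1:*

1. *every point $z$ computed during the $T$ steps satisfies $\mathbb E\|z\|^2\le KU$;*
2. *$\eta\|\phi_k^\top w_k\|_T^2\le KU$, and for Algorithm 1 also $\tau\sum_I\mathbb E\|d_I\|^2\le KU$;*
3. *$\|z_k^+-z_k\|_T^2+\|z_k-z_{k-1}\|_T^2\le KU$.*

*Proof.* Write $\delta_k=\psi_k^\top x_k+\delta_k^\star$. Then $\|\psi_k\|\le2$, $|\delta_k^\star|\le3D$ and $\mathbb E[\delta_k^\star\mid\mathcal F_k]=0$. Let $p_k=\eta(\phi_k^\top w_k)^2$ and $\zeta_k=36h^2H^2(D^2+\|z_k\|^2)$. We have
$$\|z_k^+-z_k\|^2\le4h^2H^2\|w_k\|^2+2h^2H^2\delta_k^2+2\eta p_k\le\zeta_k+p_k .\tag{6}$$
In $\langle z_k,z_k^+-z_k\rangle$, the two terms $\pm h(e_k^\top w_k)(\psi_k^\top x_k)$ cancel. Hence
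$$\|z_k^+\|^2-\|z_k\|^2\le-p_k+\zeta_k+2h\delta_k^\star\,e_k^\top w_k,\tag{7}$$
and the last term has mean zero.

A pull-back is a convex combination of points already computed. By induction, every point computed by the end of step $k$ has second moment at most $\mathbb E\|z_0\|^2+\sum_{i\le k}\mathbb E\zeta_i$. The largest second moment $Z$ thus satisfies $Z\le36U+\frac{36}{81}Z$. This proves item 1, and also $\sum_k\mathbb E\zeta_k\le KU$.

For the plain algorithm, item 2 follows by summing (7). For Algorithm 1, take $F_I=\|z_I^{\rm out}\|^2-\|z_I^{\rm in}\|^2$. The identity
$$\|(1-\tau)b+\tau a\|^2=(1-\tau)\|b\|^2+\tau\|a\|^2-\tau(1-\tau)\|b-a\|^2$$
shows that (5) applies with $X_I=\tau\|d_I\|^2$. Since $F_{I_0}\ge-\|z_0\|^2$, equations (5) and (7) give
$$\sum_k\mathbb Ep_k+\tau\sum_I\mathbb E\|d_I\|^2\le4\,\mathbb E\|z_0\|^2+\sum_k\mathbb E\zeta_k\le KU .$$

The first term of item 3 is now bounded by (6). For the second, $z_{k+1}-z_k^+$ vanishes in the plain algorithm. In Algorithm 1 it is the sum of the vectors $-\tau d_I$ over the at most $n$ intervals with $j(I)\ge1$ that end at $k$. Its squared norm is at most $n\tau^2\sum\|d_I\|^2=\tau\sum\|d_I\|^2$, summed over those intervals. Sum over $k$ and use item 2. ∎

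Since $(\phi_k^\top\omega_k)^2=p_k/\alpha$, Proposition 2 and Lemma 1 give
$$R_T\le\frac{4\,\mathbb E\mathcal S}{h}+KU\Big(\frac1\alpha+L^2H^3\Big).\tag{8}$$
For a run started at $(\theta_0,0)$, we have $U\le2D^2$.

## B Proof of Proposition 3

**Part (a).** Summation by parts gives
$$\mathcal S=\langle Cx_T,w_T\rangle-\langle Cx_0,w_0\rangle-\sum_{k<T}\langle C(x_{k+1}-x_k),w_{k+1}\rangle .$$
By (4) and Lemma 1,
$$\|x_{k+1}-x_k\|_T\le2h\|e_k^\top w_k\|_T\le Kh\sqrt U\,\big(H/\sqrt\eta+H^2\big),\qquad \|w_{k+1}\|_T\le K\sqrt{TU}.$$
Cauchy–Schwarz and (8) yield
$$R_T\le KU\Big(\frac1\alpha+\frac Lh+LH\sqrt{\frac T\eta}+LH^2\sqrt T+L^2H^3\Big).\tag{9}$$
Substituting the step sizes proves (a).

**Part (b).** Write $\mathbb R^6=\mathbb R^3\oplus\mathbb R^3$, and let $B$ be the projection onto the first block. States are points of the unit ball. An action is a point $a$ of the unit ball with one of three labels: *target*, *quiet* or *noisy*. It has feature $a$ and leads to state $Ba$. Noisy actions pay an independent uniform sign, and the others pay zero. In state $s$, the policy $\pi$ takes the target action $a=s$. For given $T,\alpha,\eta$, only finitely many states and actions will be needed.

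With $\gamma=1/2$, Assumption 2 holds with $\theta^\star=0$ and $C=B/2-I$. The matrix $C^2$ equals $1/4$ on the first block and $1$ on the second. The behavior never takes target actions, so $\kappa_k=0$ for both methods. With $v=C\theta$, the Bellman error is $\Delta=\phi^\top v$, and (1) becomes
$$v^+=v-\alpha(\phi^\top\omega)\,C^2\phi,\qquad \omega^+=\omega+\eta\big(r+\phi^\top(v-\omega)\big)\phi .\tag{10}$$
Let $v_0$ have coordinates $1/5$ and $4/5$ on the first axes of the two blocks, and zero elsewhere. Then $\|\theta_0\|^2=4/5$. Put $N=\lfloor T/4\rfloor\ge3$.

*Case 1: $\min(\alpha,\eta)<N^{-2/3}$.* The behavior repeats the quiet action given by the first unit vector of the second block. On that axis,
$$v_{k+1}=v_k-\alpha\omega_k,\qquad \omega_{k+1}=\omega_k+\eta(v_k-\omega_k),\qquad R:=R_T=\sum_{k<T}v_k^2 .$$
As $\omega$ is an exponential average of $v$ started at zero, $\sum_{k<T}\omega_k^2\le R$ and $|\omega_k|\le\eta\sqrt{TR}$. Choose $k_0\in[\lfloor T/2\rfloor,T)$ with $v_{k_0}^2\le2R/T$. Summing
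$$\omega_{k+1}v_{k+1}-\omega_kv_k=\eta(v_k-\omega_k)v_{k+1}-\alpha\omega_k^2$$
over $k<k_0$ gives $(\alpha/\eta)\sum_{k<k_0}\omega_k^2\le(2+\sqrt2)R\le4R$.

The energy $E_k=v_k^2+(\alpha/\eta)\omega_k^2$ satisfies $E_{k+1}\ge E_k-2\alpha\omega_k^2$. Thus $E_k\ge\frac{16}{25}-8\min(\alpha,\eta)R$ for $k<k_0$, while $\sum_{k<k_0}E_k\le5R$. If $R\le N^{2/3}/20$, these bounds give $5R\ge0.24\,k_0\ge0.48N$, a contradiction.

*Case 2: $\alpha,\eta\ge N^{-2/3}$.* Put
$$\sigma=\frac{N^{-2/3}}{4\eta}\le\frac14,\qquad u=(1,1),\qquad p=(\tfrac14,1),\qquad q=(\sigma-1,1).$$
Then $P:=u\cdot p=5/4$, $u\cdot q=\sigma$ and $p\cdot q\ge3/4$.

For each block $j$, the behavior first takes $N$ noisy actions of norm $|q_j|$. Each lies in the plane of the last two axes of that block and is orthogonal to the current $\omega$. By (10), $v$ does not move, and block $j$ of $\omega$ ends with norm exactly $\eta\sqrt N|q_j|$.

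In each block, identify the plane spanned by the orthogonal components of $v$ and $\omega$ isometrically with $\mathbb C$, so that in $\mathbb C^2$
$$v=iVp,\qquad \omega=Wq,\qquad V=V_0=\tfrac45,\quad W=W_0=\eta\sqrt N .\tag{11}$$
Inner products are real parts of Hermitian products, and $C^2u=p$. The behavior now plays $N$ rounds of two quiet actions. Let $\ell=N^{-2/3}/2$, and at the start of each round let $t=W\sigma/(VP)$.

The first action is $\phi=y_1(1+it)u$ with $y_1^2=\ell/(\alpha P)$. Then $\phi^\top v=\phi^\top\omega=y_1W\sigma$. So $\omega$ stays fixed and $v$ becomes
$$iV(1-\ell t^2+i\ell t)\,p .$$
It has turned by an angle $\vartheta$ with $\tan\vartheta=\ell t/(1-\ell t^2)$.

The second action is $\phi=iy_2q$. It is orthogonal to $\omega$, so $v$ stays fixed. Its Bellman error is $\Delta=y_2V(1-\ell t^2)\,p\cdot q$, and $\omega$ becomes $(W+i\eta y_2\Delta)q$. Choose
$$y_2^2=\frac{W\tan\vartheta}{\eta V(1-\ell t^2)\,p\cdot q},$$
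so that $\omega$ becomes $W(1+i\tan\vartheta)q$. After rotating coordinates by $\vartheta$, we again have $v=iVp$ and $\omega=Wq$ with positive $V,W$, and $W$ has not decreased. The second action costs
$$\Delta^2=\frac{W^2\ell\sigma\,p\cdot q}{\eta P}\ge\frac3{40}N^{-1/3}.$$

It remains to check that the actions lie in the unit ball. Initially $t=t_0=N^{-1/6}/4$. As long as $t\le2t_0$, we have $\ell t^2\le1/(8N)$ and $\tan\vartheta\le\frac27N^{-5/6}$. Over at most $N$ such rounds, $V\ge\frac78V_0$ and $W\le e^{2/49}W_0\le1.05W_0$, so $t\le1.2t_0$. By induction these bounds hold throughout. The two actions therefore have squared norms at most $\frac45(1+t^2)\le1$ and $1.31N^{-1/3}\le1$.

The construction takes $4N\le T$ steps and costs at least $\frac3{40}N^{2/3}$. ∎

## C Proof of Proposition 4

Here $\alpha=\eta=h$, and the step-size conditions of Lemma 1 hold.

**Exact completeness.** Let $F_I=\langle Cx_I^{\rm in},\,w_I^{\rm out}-w_I^{\rm in}\rangle$, so that $\mathcal S=\sum_kF_{\{k\}}$. The displacement of $w$ over $I$ is $1-\tau$ times the sum of its displacements over $I'$ and $I''$. Hence (5) applies with
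$$X_I=\big\langle C(x_{I'}^{\rm out}-x_{I'}^{\rm in}),\ w_{I''}^{\rm out}-w_{I''}^{\rm in}\big\rangle .$$
Each interval is a half of at most one other, so
$$|\mathcal S|\le4|F_{I_0}|+2L\sum_I\|z_I^{\rm out}-z_I^{\rm in}\|^2,$$
where the sum includes singletons. By Lemma 1, $\mathbb E|F_{I_0}|\le KLU$. In expectation, the singletons contribute at most $KU$ to the sum, and the other intervals at most $\sum_I\mathbb E\|d_I\|^2\le KnU$. Therefore
$$\mathbb E|\mathcal S|\le KLU\log T .\tag{12}$$
With (8), we obtain $R_T\le KD^2(Lh^{-1}\log T+L^2H^3)$, as claimed.

**Approximate completeness.** Lemma 1 used Assumption 2 only to remove the last term of (7). Now $|\mathbb E[\delta_k^\star\mid\mathcal F_k]|\le\epsilon D$. The lemma and (12) therefore remain valid after $U$ is increased by
$$J=2h\epsilon D\sum_{k<T}\mathbb E|e_k^\top w_k| .$$
With this $U$, inequality (4) and $H^2\le1/h$ give $\|e_k^\top w_k\|_T\le KH\sqrt{U/h}$. Since $hH^2\epsilon^2T\le1$,
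$$J\le KD\sqrt U\cdot\epsilon H\sqrt{hT}\le KD\sqrt U .$$
Thus $U\le2D^2+KD\sqrt U$, which implies $U\le KD^2$.

Write $\Delta_k=u_k+\varepsilon_k$ with $u_k=\phi_k^\top Cx_k$. Then $\|\varepsilon_k\|_T^2\le K\epsilon^2D^2T$. Inequality (3) holds with $u_k$ in place of $\Delta_k$. So does (2), with the additional term $\sum_k\mathbb E[\varepsilon_kg_k]$ on its right side. By (4) and Lemma 1, $\|g_k\|_T\le H\|u_k\|_T+KH^2LD$. The additional term is therefore at most
$$\tfrac18\|u_k\|_T^2+KH^2\|\varepsilon_k\|_T^2+KH^2L^2D^2$$
in absolute value. The argument of Proposition 2 now gives
$$\|u_k\|_T^2\le KD^2\big(Lh^{-1}\log T+L^2H^3+H^2\epsilon^2T\big).$$
The result follows from $R_T\le2\|u_k\|_T^2+2\|\varepsilon_k\|_T^2$. ∎

## D Proof of Proposition 5

**Part (a).** There is one state, and $\pi$ takes an action with zero feature and zero reward. The behavior cycles through $d$ other actions, whose features are the standard basis vectors. Action $j$ pays $\pm1$ with mean $\theta^\star_j$, where the $\theta_j^\star$ are independent and uniform on $\{\pm b\}$, with $b=1/(3\sqrt d)$. Assumption 2 holds with $C=-I$.

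Each action is sampled at most $d$ times. The Kullback–Leibler divergence between the two laws of its samples is at most $db\log\frac{1+b}{1-b}\le3db^2=1/3$. By Pinsker's inequality, any estimate of the sign of $\theta_j^\star$ is wrong with probability at least $1/4$. Each step thus costs at least $b^2/4$ on average over $\theta^\star$. Some $\theta^\star$ therefore gives $R_T\ge T/(36d)\ge\sqrt T/72$.

**Part (b).** Let $\gamma=1/2$, and draw independent uniform signs $\varsigma,t_0,\dots,t_{T-1}$. The states are $s=\pm1$. The action of $\pi$ has feature $s$, pays $\varsigma s$ and stays at $s$. There are $T$ further actions with zero feature. Action $k$ produces $(r,s')\in\{\pm1\}^2$ with probability
$$\tfrac14\big(1+\tfrac12t_k(s'-\varsigma r)\big).$$
Then $\mathbb Es'=t_k/2$ and $\mathbb Er=-\varsigma t_k/2$, so $Q^\pi=Q_{\theta^\star}$ with $\theta^\star=2\varsigma$.

The behavior takes action $k$ at step $k$, which gives $\Delta_k^2=(\theta_k-2\varsigma)^2/16$. After averaging over the $t_k$, the observed pairs $(r,s')$ are uniform and independent of $\varsigma$. Each step therefore costs at least $1/4$ on average, and some choice of signs gives $R_T\ge T/4$. ∎

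## E Proof of Proposition 6

For $k<i\le k+m$,
$$(\phi_i^\top Cx_k)^2\le2\Delta_i^2+2L^2m\sum_{l=k+1}^{k+m}\|x_l-x_{l-1}\|^2 .$$
Average over $i$, apply Assumption 3, sum over $k<T-m$ and use Lemma 1. Treating $w_k$ in the same way, we obtain
$$
\begin{aligned}
\sum_{k<T-m}\mathbb E\|Cx_k\|_\Sigma^2&\le2R_T+Km^2L^2U,\\
\sum_{k<T-m}\mathbb E\|w_k\|_\Sigma^2&\le2\|\phi_k^\top w_k\|_T^2+Km^2U .
\end{aligned}\tag{13}
$$

**Part (a).** Since $\Sigma\succ0$, the features are linearly independent, and $C$ is nonsingular as in Proposition 1. Let $K'$ denote constants depending only on $H,C,\Sigma,m$, and let $a\ge1$.

Consider a late epoch of constant step size. It has length $T=2^j$ and $\alpha=\eta=h=a/T$, so Lemma 1 applies once $j$ is large. If $Z_j$ is the value of $\mathbb E\|z\|^2$ at its start, then $U=Z_j+a^2H^2D^22^{-j}$.

By (9) and Lemma 1, both right sides of (13) are at most $K'UT/\sqrt a$. Some iterate of the epoch therefore has $\mathbb E\|z_k\|^2\le K'U/\sqrt a$. Applying item 1 of Lemma 1 from that iterate to the end of the epoch gives
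$$Z_{j+1}\le\frac{K'}{\sqrt a}\,Z_j+K'a^2D^2\,2^{-j}.$$
If $\sqrt a\ge4K'$, it follows that $Z_j=O(2^{-j})$. The finitely many early steps are bounded independently of the behavior, and item 1 extends the bound to every iterate within an epoch.

**Part (b).** We have $Q^\pi-Q_\theta=(I-\gamma P^\pi)^{-1}(\mathcal T^\pi Q_\theta-Q_\theta)$, where $P^\pi$ is the transition operator of $\pi$. Hence
$$\mathbb E_\nu[Q^\pi-Q_\theta]=\frac{\bar\phi^\top C(\theta-\theta^\star)}{1-\gamma}.$$
The square of this quantity is at most $\chi\|C(\theta-\theta^\star)\|_\Sigma^2/(1-\gamma)^2$. Jensen's inequality and (13) complete the proof. ∎
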